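# Regularization networks on Hölder classes: no kernel is optimal for all designs in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization networks have been credited with an absence of trade-offs between different regions of the input space. We show that, if accuracy means worst-case mean square error over a Hölder ball, this property fails for every kernel in every dimension $d\ge2$. For each smoothness $\beta>0$ there is $a>0$ such that, for large $n$, every positive-semidefinite kernel admits $n$ inputs (repetitions allowed) and a test distribution on which the network is worse by a factor $n^a$ than a linear smoother. The kernel may depend on $n$ but not on the inputs. The regularization parameter may depend on the inputs and on the test distribution, but not on the responses. The result extends to early-stopped gradient descent. It is false for $d=1$, at least when $\beta=1/2$.

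## 1 Introduction

Training data are rarely spread evenly. Some operating conditions are sampled many times, others hardly at all, and the model may later be used in any of them. One would like an estimator that extracts, at each point, about as much accuracy as the data allow there.

De Nicolao and Ferrari-Trecate [5] motivate their Kalman filtering algorithm for regularization networks (RNs) [15] in these terms. They report that extra data from one operating condition can spoil a parametric model in the other conditions, and they argue informally that an RN, having one neuron per example, is exempt from such competition between regions. In current language, this asks whether kernel ridge regression, or the posterior mean of a Gaussian process, can be optimal under arbitrary covariate shift.

The available positive results restrict either the design or the estimator. For regular designs, kernels of matching smoothness attain minimax rates in mean square [17] and, in suitable settings, in the uniform norm [18]. On the ball of its own Hilbert space, a tuned RN is essentially minimax when the likelihood ratio between test and training inputs is bounded [13]. For Hölder smoothness at most one, local rates under uneven designs have been obtained with other estimators: Lipschitz least squares on an interval [16] and nearest neighbours [19]. Error bounds for kernel interpolation of functions outside the Hilbert space involve the mesh ratio of the design [14].

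On the negative side, obstructions over Hölder classes are known for specially constructed kernels [10]. The standard lower bounds valid for all kernels [1, 9] exploit the linearity of the estimator, following [7], and concern function classes on which linear methods are inadequate. That route is closed here, because for estimating a value of a Hölder function the best linear estimator is within a factor $1.25$ of minimax on every design [6].

The purpose of this paper is to prove that, nevertheless, every kernel loses a power of $n$ on some design, for all $d\ge2$ and all Hölder exponents. The comparison is with a linear smoother, so the loss comes from fixing a kernel before seeing the inputs. No stationarity or continuity of the kernel is assumed. The unfavourable design is deterministic, depends on the kernel and contains repeated inputs. The regularization parameter may be tuned to the design and to the test distribution, but not to the responses.

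The proof has two parts. To avoid fitting noise where data are scarce, the kernel must be smooth. A smooth kernel, however, misreads data placed slightly off a suitable curve: it takes a small oscillation for a large slope and extrapolates that slope to distant points.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ have nonempty interior. A *design* is a list $t_1,\dots,t_n$ of points of $\Omega$, not necessarily distinct. We observe

$$y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is fixed.

**Definition 1.** Given a positive-semidefinite kernel $K$ on $\Omega$ and $\gamma>0$, the RN is

$$\hat f_\gamma(t)=\sum_{i=1}^n\theta_iK(t,t_i),\qquad \theta=(H+\gamma I)^{-1}y,\qquad H_{ij}=K(t_i,t_j).\tag{1}$$

**Definition 2.** For $\beta>0$, put $k=\lceil\beta\rceil-1$ and $\beta'=\min(\beta,1)$. The Hölder ball $\mathcal B$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ are Hölder continuous with exponent $\beta-k$ and constant one.

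A linear estimate $\sum_iw_iy_i$ of $f(t)$, such as (1), has mean square error

$$\operatorname{mse}(f,t)=\Big(f(t)-\sum_iw_if(t_i)\Big)^2+\sigma^2\sum_iw_i^2 .$$

We write $\operatorname{mse}_\gamma$ for the error of the RN.

**Definition 3.** The *attainable risk* of a design at $t$ is $R(t)=\min_{w}\sup_{f\in\mathcal B}\operatorname{mse}(f,t)$. A *test distribution* is a finitely supported probability measure $Q$ on $\Omega$.

**Remark 1.** Using the minimizing weights at each $t$ defines one linear smoother whose worst-case integrated error is at most $\int R\,dQ$ for every $Q$. Moreover, $R(t)$ cannot increase when data are added. This smoother is therefore free from trade-offs between regions, and $\int R\,dQ$ is an upper bound for the minimax risk in $L^2(Q)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$, and let $e_x$ denote evaluation at $x$. A *functional* is a finite sum $\mu=\sum c_je_{x_j}$ over distinct points. We put

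$$|\mu|_1=\sum|c_j|,\qquad K\mu=\sum c_jK(\cdot,x_j),\qquad \|\mu\|_K=\|K\mu\|,$$

so that $\mu(h)=\langle K\mu,h\rangle$ for $h\in\mathcal H$. The test distribution with masses $|c_j|/|\mu|_1$ is denoted by $Q_\mu$. The following lemma collects the properties of (1) that will be used.

**Lemma 1.** *Let $W$ be the matrix that maps $y$ to the fitted values $\hat f_\gamma(t_i)$.*

a. *$\|\hat f_\gamma\|^2\le\gamma^{-1}\sum_i y_i^2$.*

b. *If $y_i=G(t_i)$ with $G=K\mu$, then $\|\hat f_\gamma\|^2\le\mu(\hat f_\gamma)$.*

c. *$\|e_{t_i}-\sum_jW_{ij}e_{t_j}\|_K^2\le\gamma W_{ii}$, and $W_{ij}=W_{ii}$ whenever $t_j=t_i$.*

The proofs of the lemmas and of Theorem 1 are in the Appendix.

## 3 Derivation of the lower bound

Let $d\ge2$. All inputs and test points will lie in a plane parallel to the first two axes, and the restriction of $\mathcal B$ to this plane is the two-dimensional Hölder ball. Dilating the plane or changing $\sigma$ alters the worst-case risks of all linear estimates by bounded factors, which can be absorbed by decreasing the exponent $a$ below. Hence we may take

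$$d=2,\qquad\sigma=1,\qquad\Omega\supset[0,3]\times[0,1].$$

We shall derive a contradiction from the following assumption on the pair $(n,K)$.

**Assumption A1.** For every design of size $n$ and every test distribution $Q$, there is $\gamma>0$ such that $\sup_{f\in\mathcal B}\int\operatorname{mse}_\gamma(f,\cdot)\,dQ\le n^a\int R\,dQ$.

Suppose that, for a given design, $R\le b_l$ on the support of $Q_l$, for at most three indices $l$. Applying A1 to the mixture proportional to $\sum_lQ_l/b_l$ gives a single $\gamma$ such that

$$\int\operatorname{mse}_\gamma(f,\cdot)\,dQ_l\le3n^ab_l\qquad\text{for all }l\text{ and all }f\in\mathcal B.\tag{2}$$

In this section and in the Appendix, $C$ denotes constants depending only on $\beta$. We write $u\lesssim v$ for $u\le n^{Ca}v$, and $u\ll v$ if $u\le n^{-1/C}v$. The exponent $a$ is taken small in terms of $\beta$, and then $n$ is taken large. Thus $\lesssim$ absorbs constants and logarithms, and $1\lesssim u\ll1$ is impossible. Finally, set

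$$\rho=1/\lfloor n^{1/(2\beta)}\rfloor .$$

The first consequence of A1 is that the functions of $\mathcal H$ have smoothness $\beta$ down to the scale $\rho$, and that $\mathcal H$ contains approximate coordinates.

**Lemma 2.** *Let A1 hold. After multiplying $K$ by a positive constant and translating the origin, the following holds with $S=[0,1]^2\subset\Omega$. There is a set $Y\subset\Omega$ with $|Y|\lesssim1$ such that the Hilbert norm and its dual*

$$\|h\|_Y^2=\|h\|^2+\sum_{x\in Y}h(x)^2,\qquad\|\nu\|_*=\sup_{\|h\|_Y\le1}\nu(h),$$

*have these properties.*

a. *If $\nu$ annihilates the polynomials of degree at most $k$ and is supported in a subset of $S$ of diameter at most $\ell$, where $\rho\le\ell\ll1$, then $\|\nu\|_*\lesssim|\nu|_1\ell^\beta$.*

b. *$\|e_x-e_{x'}\|_*\lesssim(|x-x'|+\rho)^{\beta'}$ for $x,x'\in S$.*

c. *There are $G_j=K\mu_j$, $j=0,1,2$, with $|\mu_j|_1\lesssim1$ and $\|G_j\|_Y\lesssim1$, which differ from $1,x_1,x_2$, respectively, by at most $3n^{-a}$ on $S\cap\rho\mathbb Z^2$.*

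Since $K$ need not be continuous, we replace these coordinates by continuous ones.

**Lemma 3.** *Under A1, $G_0=1+o(1)$ uniformly on $S$, and there is a map $\Phi=(\Phi_1,\Phi_2):S\to\mathbb R^2$ such that*

$$|\Phi(x)-x|\le\tfrac1{10},\qquad|\Phi(x)-\Phi(x')|\lesssim|x-x'|^{\beta'},\qquad|G_j-G_0\Phi_j|\lesssim\rho^{\beta'}\quad(j=1,2).$$

Now consider a combination $G$ of the $G_j$ that is small on a separated set $Z$. On $Z$ it coincides with a function of small Hölder norm, so a nearly optimal network must answer these data with a small function. By Lemma 1(b), that function is then small in $\mathcal H$ too. The next lemma states this in dual form.

**Lemma 4.** *Let A1 hold, and let $G$ be a combination of $G_0,G_1,G_2$ with coefficients in $[-2,2]$. Let $Z\subset S$ be nonempty and $\delta'$-separated, with $n^{-1/(4\beta+4)}\le\delta'\le\delta\le1$. Suppose that $|G|\le4\eta$ on $Z$ and that $\kappa=\eta/\delta'^{\,\beta}\lesssim1$. If $\nu_1$ is supported on $Z$, and $\nu_2$ on points of $S$ within distance $\delta$ of $Z$, then*

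$$\nu_1(G)\lesssim\kappa^{1/2}\|\nu_1+\nu_2\|_*+\eta\,n^{-1/4}|\nu_1|_1+\kappa\,\delta^{\beta'}|\nu_2|_1.\tag{3}$$

In the plane, inequality (3) can always be violated. This gives the main result.

**Theorem 1.** *For every $\beta>0$ there is $a>0$ with the following property. Let $d\ge2$ and $n\ge n_0(\beta,\sigma,\Omega)$. For every positive-semidefinite kernel $K$ on $\Omega$ there are a design of size $n$ and a test distribution $Q$ such that*

$$\inf_{\gamma>0}\ \sup_{f\in\mathcal B}\ \mathbb E\int(\hat f_\gamma-f)^2\,dQ\ \ge\ n^a\int R\,dQ.\tag{4}$$

*In particular, on this design every $\gamma$ leaves a point $t$ at which the worst-case error of the RN is at least $n^aR(t)$.*

*Proof.* See the Appendix. $\square$

In outline, the violation of (3) is constructed as follows.

1. Choose many small groups of points along the zero set of $G$.
2. Move one point of each group to a level of order $\pm\eta$, with independent random signs.
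3. Add finite differences over the groups, multiplied by the same signs. Their values on $G$ add up, while their norms largely cancel.

For $\beta\ge1$ this suffices. For $\beta<1$ the displacements may themselves add up to a functional of large norm, and nothing is known about the shape of the zero set. We then use the fact that $\Phi(S)$ contains a square, and take as zero set the preimage of a random straight line.

**Remark 2.** Step 2 is analogous to the effect by which a rapidly oscillating boundary imposes an extra boundary condition on a higher-order elliptic problem [2]. The average over lines is a second-moment argument of the kind used for projection theorems [12].

## 4 Further generalizations

The proof uses only Lemma 1, linearity, and the fact that rescaling $K$ leaves the family of networks unchanged. It therefore covers other spectral regularization methods [3]. Call $q:[0,\infty)\to[0,1]$ *admissible* if $s(x)=xq(x)$ satisfies $s\le1$ and $(1-s)^2\le q$, and replace the weights in (1) by

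$$\theta=\gamma^{-1}q(H/\gamma)\,y.\tag{5}$$

The RN corresponds to $q(x)=1/(1+x)$.

**Theorem 2.** *Theorem 1 remains true when the infimum in (4) is taken over all $\gamma>0$ and all admissible $q$.*

*Proof.* Lemma 1 is proved in the Appendix for (5). In A1 and in all subsequent arguments, replace the choice of $\gamma$ by the choice of $(\gamma,q)$. $\square$

A concave $s\le1$ with $s(0)=0$, $s'(0)=1$ and $s'\ge(1-s)^2$ gives an admissible $q$, since $s'\le q\le1$. This includes:

- iterated Tychonov regularization, $s(x)=1-(1+x/m)^{-m}$;
- $m$ steps of gradient descent from zero with step size at most $\|H\|^{-1}$, $s(x)=1-(1-x/m)_+^m$;
- gradient flow from zero, $s(x)=1-e^{-x}$.

Hence the lower bound applies to models trained with a fixed tangent kernel [11], for any stopping time that does not depend on the responses.

A nonzero prior mean does not help either. It adds a fixed function to the estimate, and this cannot decrease the average of the risks at $f$ and $-f$. Thus the lower bound holds for the posterior mean of every Gaussian process prior that is chosen before the design.

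## 5 Examples

We illustrate the role of the dimension with the modified Bessel (Matérn) kernels $MB_r$ used in [5].

*The line.* Let $\Omega=[0,1]$, $\beta=1/2$, $K(t,t')=e^{-|t-t'|}$ and $\gamma=\sigma^2=1$. We claim that $\operatorname{mse}_\gamma(f,t)\le26R(t)$ for all designs, all $t$ and all $f\in\mathcal B$. Hence Theorem 1 cannot be extended to $d=1$.

Let $b$ and $v$ be the bias and the posterior variance at $t$. Suppose first that the observations are exact. Without data, $b^2\le1=v$. Otherwise only the nearest inputs on the two sides of $t$ matter. If their distances are $u\le u'\le\infty$, their weights are $\sinh u'/\sinh(u+u')$ and $\sinh u/\sinh(u+u')$. The sum of the weights lies in $[e^{-u},1]$, and the second weight is at most $u/u'$. Therefore

$$|b|\le3\sqrt u,\qquad v=\frac2{\coth u+\coth u'}\ge\frac{3u}4,$$

and $b^2\le12v$.

Next, the Kalman update for a noisy observation changes $(b,v)$ by the fraction $v_i/(v_i+1)$ of the change produced by an exact observation, where $v_i$ is the variance at $t_i$ given the other data. By induction, the noisy pair $(b,v)$ is a convex combination of exact pairs (compare the determinantal identity in [8]). So $b^2\le12v$ still holds.

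Finally, $v$ is the smallest worst-case error of a linear estimate over the unit ball of $\mathcal H$, and the RN attains it. That ball lies in $\sqrt2\,\mathcal B$. Hence $\operatorname{mse}_\gamma\le b^2+v\le13v\le26R(t)$.

*The plane.* Let $K$ be the radial $MB_r$ kernel on $\mathbb R^2$, with $r\ge2$, $\beta=r-1/2$ and $\gamma$ fixed. Then $\mathcal H$ is the Sobolev space of order $\beta+1$, which embeds in the Hölder space of order $\beta$. For $t^\pm=(0,\pm1)$, the function $G=K(\cdot,t^+)-K(\cdot,t^-)$ vanishes on the horizontal axis and has a positive normal derivative there.

Place $M\asymp1/\delta$ blocks of $r+1$ points, with spacing $\delta$, on a unit segment of the axis. Move the first point of each block vertically by $\pm\eta$, where $\eta=\delta^{\beta+1/2}$. Repeat every point $m\asymp\delta^{-2\beta}$ times, so that $n\asymp\delta^{-2r}$.

Let $\nu$ be the sum of the $r$-th differences over the blocks, signed as in step 3 above. Then $\nu(G)\asymp M\eta$, and for some choice of signs $\|\nu\|_K=O(\sqrt M\delta^\beta+M\eta)=O(M\eta)$. If $g$ is the RN for the noise-free data $y_i=G(t_i)$, the Cauchy–Schwarz inequality shows that

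$$g(t^+)-g(t^-)=y^T(H+\gamma I)^{-1}y\ \ge\ \frac{\nu(G)^2}{\|\nu\|_K^2+O(M/m)},$$

which is bounded away from zero. But these data are $O(\delta^{1/2})$ times the values of a sum of bumps that belongs to $\mathcal B$ and vanishes at $t^\pm$. The worst-case error at $t^+$ or $t^-$ is therefore at least of order $1/\delta\asymp n^{1/(2r)}$. With no data at all it would be at most one.

## 6 Concluding remarks

In two or more dimensions, and for every Hölder exponent, no kernel makes the regularization network nearly optimal on all designs. The loss is a power of the sample size, even when the regularization parameter and the admissible spectral filter are tuned to the design and to the test distribution. A linear smoother adapted to the design suffers no such loss.

The exponent $a$ has not been optimized, and its best value is unknown. The theorems do not cover kernels or sample weights chosen from the inputs, nor parameters chosen from the responses, as in cross-validation. Whether any of these devices restores optimality is left open.

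## Appendix

**Proof of Lemma 1.** We treat the general weights (5), for which $W=s(H/\gamma)$. Since $xq(x)^2\le q(x)\le1$,

$$\|\hat f_\gamma\|^2=\theta^TH\theta\le y^T\theta\le y^Ty/\gamma .$$

This proves (a). In case (b), $y^T\theta=\langle G,\hat f_\gamma\rangle=\mu(\hat f_\gamma)$.

The inequality $x(1-s(x))^2\le s(x)$ gives $(I-W)H(I-W)\preceq\gamma W$, whose diagonal is the first claim of (c). If $t_i=t_j$, rows $i$ and $j$ of $H$ coincide, hence so do those of $W$. The second claim follows because $W$ is symmetric. $\square$

**Proof of Lemma 2.** Let $S_1=[0,1]^2$ and $S_2=[2,3]\times[0,1]$. To each $S_i$ attach three fixed smooth, compactly supported functions that vanish on the other square and equal $1,x_1,x_2$ on $S_i$. Here coordinates are measured from the lower left corner of $S_i$.

Let $X_0$ be a list containing $\lceil n^{5a}\rceil$ copies of each node of a grid of mesh about $n^{-3a/\beta'}$ on $S_1\cup S_2$. Then $|X_0|\lesssim1$. Averaging the observations at the nearest node shows that $R\le n^{-4a}$ on $S_1\cup S_2$ for every design containing $X_0$.

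Let $N$ be the dimension of the space of polynomials of degree at most $k$. Fix $N$ points of the unit square that are unisolvent for this space. Their scaled copy in an axis-parallel square $U$ is the *stencil* of $U$. For $h\in\mathcal H$, let $p_U$ be the polynomial interpolating $h$ on the stencil, and let $|p_U|$ be its largest coefficient in absolute value.

*Step 1: test designs.* Take a square $U\subset S_i$ of side $\ell\in[\rho,n^{-a/\beta}]$, a point $t\in U$, and a functional $\mu\neq0$ supported on $S_1\cup S_2$. Form the design consisting of:

- the list $X_0$;
- $m=\lceil n^{-2a}\ell^{-2\beta}\rceil$ copies of $t$;
- the remaining inputs, at least $n/2$ in number, spread evenly over the stencil of $U$.

Interpolating the stencil averages gives $R(t)\le C(\ell^{2\beta}+1/n)\le C\ell^{2\beta}$. Apply (2) to the point mass at $t$ and to $Q_\mu$. We obtain a parameter $\gamma$ for which the weights $w_j$ of the estimate at $t$, and the functional $\nu=e_t-\sum_jw_je_{t_j}$, satisfy

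$$\sup_{f\in\mathcal B}\nu(f)^2+\sum_jw_j^2\le Cn^a\ell^{2\beta}.\tag{6}$$

By Lemma 1(c), the $m$ copies of $t$ have equal weights. Their total $\vartheta$ satisfies $\vartheta^2\le Cmn^a\ell^{2\beta}\le1/4$. The same lemma then gives $\|\nu\|_K^2\le\gamma/m\le\gamma n^{2a}\ell^{2\beta}$.

Since $h-p_U$ vanishes on the stencil,

$$(1-\vartheta)(h-p_U)(t)=\nu(h)-\nu(p_U)+\sum_{j\in X_0}w_j\,(h-p_U)(t_j).$$

By (6), applied to $p_U$ times a fixed cutoff, $|\nu(p_U)|\lesssim\ell^\beta|p_U|$. Also by (6), $\sum_{j\in X_0}|w_j|\lesssim\ell^\beta$. Thus, for some $A\lesssim1$ independent of $U,t,\mu$ and $K$, and for all $h\in\mathcal H$,

$$|h(t)-p_U(t)|\le A\ell^\beta\Big(\sqrt\gamma\,\|h\|+\max_{X_0}|h|+|p_U|\Big).\tag{7}$$

Now let $f$ be attached to the other square $S_{3-i}$, and let $g$ be the output of the same network on the noise-free data $f(t_j)$. These data vanish outside $X_0$, so $\|g\|^2\le|X_0|/\gamma$ by Lemma 1(a). By (2), $\int(g-f)^2dQ_\mu\le Cn^{-3a}$. Hence

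$$|\mu(f)|\le(|X_0|/\gamma)^{1/2}\|\mu\|_K+n^{-a}|\mu|_1.\tag{8}$$

Inequalities (7) and (8) hold with the same $\gamma$.

*Step 2: normalization.* Put $A'=2A|X_0|^{1/2}$. Choose the reciprocal $\lambda$ of an integer such that

$$\lambda\le n^{-a/\beta},\qquad A'\lambda^{\beta-k}\le1,\qquad1/\lambda\lesssim1.$$

The *base squares* are the squares of side $\lambda$ in $S_1\cup S_2$ with corners in $(\lambda/2)\mathbb Z^2$. Let $Y$ consist of their stencils and the points of $X_0$. Let $T$ be the union of $Y$ and $(S_1\cup S_2)\cap\rho\mathbb Z^2$. Define

$$\Gamma_i=\max\frac{\mu(f)-2n^{-a}}{\|\mu\|_K},$$

where $f$ is attached to $S_i$, and $\mu$ is supported on $T$ with $|\mu|_1=1$ and $\mu(f)\ge2n^{-a}$. These pairs form a compact set, on which $\|\mu\|_K>0$ by (8). So the maximum is attained. Taking for $\mu$ a single evaluation in $S_i$ shows that it is positive.

By symmetry, assume $\Gamma_1\le\Gamma_2$, and put $S=S_1$. Rescale $K$ so that $\Gamma_1=1$; this does not affect A1. For $U\subset S$ and $t\in U$, run Step 1 with a functional $\mu$ attaining $\Gamma_2$. Then (8) forces $\gamma\le|X_0|/\Gamma_2^2\le|X_0|$, and (7) becomes

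$$|h-p_U|\le A'\ell^\beta\big(\|h\|_Y+|p_U|\big)\quad\text{on }U.\tag{9}$$

Moreover, for $f$ attached to $S$ and $\mu$ supported on $T$, the equality $\Gamma_1=1$ gives

$$\mu(f)\le\|\mu\|_K+2n^{-a}|\mu|_1.\tag{10}$$

*Step 3: proof of (a) and (b).* We compare polynomials on nested squares, as in Campanato's characterization of Hölder spaces [4]. If $U'\subset U$ has side at least $\ell/4$, then $p_{U'}-p_U$ interpolates $h-p_U$ on the stencil of $U'$. By (9),

$$\|h\|_Y+|p_{U'}|\le\big(1+CA'\ell^{\beta-k}\big)\big(\|h\|_Y+|p_U|\big).$$

Every square in $S$ with side in $[\rho,\lambda/2]$ is reached from a base square by a nested chain with side ratios in $[1/4,1/2]$. Along the chain the product of the factors is at most $C$, because $\beta>k$ and $A'\lambda^{\beta-k}\le1$. For a base square, $|p_U|\le C\lambda^{-k}\|h\|_Y$. Thus, for all these squares,

$$|p_U|\lesssim\|h\|_Y,\qquad\sup_U|h-p_U|\lesssim\ell^\beta\|h\|_Y.$$

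This proves (a). It also proves (b) when $|x-x'|\le\lambda/2$. For larger distances, (b) follows from $\sup_S|h|\lesssim\|h\|_Y$ and $1/\lambda\lesssim1$.

*Step 4: proof of (c).* For $f$ attached to $S$, maximize

$$\mu(f)-3n^{-a}|\mu|_1-\tfrac12\|\mu\|_K^2$$

over functionals supported on $T$. By (10), this expression is at most $\|\mu\|_K-\frac12\|\mu\|_K^2-n^{-a}|\mu|_1$. Hence a maximizer exists. Since the maximum is nonnegative, the maximizer has $\|\mu\|_K\le2$ and $|\mu|_1\le n^a$.

Varying one coefficient at a time gives $|f-K\mu|\le3n^{-a}$ on $T$. As $Y\subset T$, we also get $\|K\mu\|_Y\lesssim1$. $\square$

**Proof of Lemma 3.** By Lemma 2(b,c), the functions $G_0,G_1,G_2$ are within $o(1)$ of $1,x_1,x_2$ on all of $S$. The increments of $G_j/G_0$ are therefore $\lesssim(|x-x'|+\rho)^{\beta'}$. Let $\Phi_j$ be the piecewise bilinear interpolant of $G_j/G_0$ on $S\cap\rho\mathbb Z^2$. Its distance from $G_j/G_0$ is $\lesssim\rho^{\beta'}$, and its Lipschitz constant is $\lesssim\rho^{\beta'-1}$. The three claims follow. $\square$

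**Proof of Lemma 4.** Let $f$ be a sum of disjoint smooth bumps of radius $\delta'/4$ that agrees with $G$ on $Z$. Then $|f|\le4\eta$ and $f\in C\kappa\,\mathcal B$.

Spread the $n$ inputs evenly over $Z$. Since $|Z|\le C\delta'^{-2}$, averaging at the nearest point of $Z$, or using the zero estimate, gives

$$R\le C\delta'^{\,2\beta}n^{-1/2}\ \text{ on }Z,\qquad R\le C\delta^{2\beta'}\ \text{ on the support of }\nu_2,\qquad R\le1\ \text{ everywhere}.$$

Write $G=K\mu$ with $|\mu|_1\lesssim1$. Apply (2) to $Q_{\nu_1}$, to $Q_{\nu_2}$, and to the average of $Q_\mu$ and the uniform distribution on $Y$, omitting any functional that is zero. For the resulting $\gamma$, let $g$ be the output on the noise-free data $f(t_i)=G(t_i)$. The Cauchy–Schwarz inequality and $|f|\le4\kappa\delta'^{\,\beta}$ yield

$$|\nu_1(g-G)|\lesssim\eta n^{-1/4}|\nu_1|_1,\qquad|\nu_2(g)|\lesssim\kappa\delta^{\beta'}|\nu_2|_1,\qquad|\mu(g)|\lesssim\kappa,\qquad\sum_{x\in Y}g(x)^2\lesssim\kappa^2 .$$

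By Lemma 1(b), $\|g\|_Y^2\lesssim\kappa+\kappa^2\lesssim\kappa$. Now (3) follows from

$$\nu_1(G)=(\nu_1+\nu_2)(g)-\nu_1(g-G)-\nu_2(g).\qquad\square$$

**Proof of Theorem 1.** Suppose that A1 holds. We contradict (3). Since $\|\cdot\|_*$ is a Hilbert seminorm, averaging over random signs shows that any functionals $\pi_j$ admit signs $\sigma_j=\pm1$ with

$$\Big\|\sum_j\sigma_j\pi_j\Big\|_*^2\le\sum_j\|\pi_j\|_*^2.\tag{11}$$

***Case $\beta\ge1$.*** Here $\Phi$ has a Lipschitz constant $A_1$ with $1\le A_1\lesssim1$. Set

$$\delta=n^{-b},\qquad\eta=\delta^{\beta+1/2},\qquad\delta'=\delta/(2NA_1).$$

Choose $b=b(\beta)>0$ so small that $\rho\ll\eta$ and $\delta'\ge n^{-1/(4\beta+4)}$.

For $1\le j\le1/(2\delta)$ and $0\le i\le N$, consider the vertical line $x_1=j\delta+i\delta'$ in $S$. For $c\in[1/4,3/4]$, let $\tau_{ji}(c)$ be the lowest height on this line at which $\Phi_2=c$. By Lemma 3, this height exists and increases with $c$. At equal heights, the values of $\Phi_2$ on the lines $(j,i)$ and $(j,0)$ differ by at most $\delta/2$. Hence, for $c\in[1/3,2/3]$,

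$$\tau_{j0}(c-\delta)\le\tau_{ji}(c)\le\tau_{j0}(c+\delta).\tag{12}$$

If $c$ is uniform on $[1/3,2/3]$ and $u\in\{\eta,\delta\}$, the mean of $\tau_{ji}(c+u)-\tau_{ji}(c-u)$ is at most $6u$. By Markov's inequality, we can fix $c$ so that at least half of the indices $j$ satisfy

$$\tau_{j0}(c+\delta)-\tau_{j0}(c-\delta)\le C\delta,\qquad\tau_{ji}(c+\eta)-\tau_{ji}(c-\eta)\le C\eta\quad(0\le i\le N).\tag{13}$$

Keep only these indices. Their number is $M\asymp1/\delta$.

By (12) and (13), the $N+1$ points $z_{ji}=(j\delta+i\delta',\tau_{ji}(c))$ form a set of diameter at most $C\delta$. They support a nonzero functional $\pi_j$ that annihilates the polynomials of degree at most $k$. Normalize it so that a coefficient of largest modulus equals $1$, and call the corresponding point $z_j$. Let $x_j^\pm$ be the lowest points on the vertical line through $z_j$ at which $\Phi_2=c\pm\eta$. By (13), $|x_j^\pm-z_j|\le C\eta$.

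Choose signs as in (11), and put

$$G=G_2-cG_0,\qquad\nu_1=\sum_j\sigma_j\big(\pi_j+e_{x_j^{\sigma_j}}-e_{z_j}\big),\qquad\nu_2=0.$$

Let $Z$ consist of the points $z_{ji}$, with each $z_j$ replaced by $x_j^{\sigma_j}$. This set is $\delta'$-separated and supports $\nu_1$. Lemma 3 and $\rho\ll\eta$ give $|G|\le4\eta$ on $Z$ and $\nu_1(G)\ge M\eta/2$. Lemma 2(a,b) gives

$$\|\nu_1\|_*\lesssim\sqrt M\,\delta^\beta+M\eta\lesssim M\eta .$$

Also $|\nu_1|_1\le CM$ and $\kappa\lesssim\delta^{1/2}$. Dividing (3) by $M\eta$, we obtain $1\lesssim\delta^{1/4}+n^{-1/4}$, a contradiction.

***Case $\beta<1$.*** Put $\delta_0=1/\lceil n^b\rceil$, $\varepsilon=\delta_0^{\beta/5}$ and $I=\lceil5/\beta^2\rceil$. Choose $b=b(\beta)>0$ so small that

$$\rho^\beta\ll\varepsilon\delta_0,\qquad n^{-1/(4\beta+4)}\ll\delta_0\varepsilon^I.$$

*Step 1: cells with separated images.* For $p\in[1/4,3/4]^2$, the map $x\mapsto p+x-\Phi(x)$ sends $S$ into itself. By Brouwer's fixed point theorem, $\Phi(S)\supset[1/4,3/4]^2$.

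Divide $S$ into closed square cells of side $\delta_0$. The images of diameter less than $\delta_0/10$ have total area at most $1/100$. Sort the other cells into $O(\log n)$ dyadic classes by the diameter of their images. For some $r_0\ge\delta_0/10$, the images with diameter in $[r_0,2r_0)$ cover an area $\gtrsim1$.

In this class, choose a maximal family of cells whose images have mutual distances at least $r_0$. Discs of radius $5r_0$, one for each chosen cell, cover all images of the class. So the family has $\gtrsim r_0^{-2}$ members. Its cells do not touch, and hence are at least $\delta_0$ apart.

*Step 2: two parallel segments in each cell.* For a chosen cell $U$, let

$$\omega_i=\max\{|\Phi(x)-\Phi(x')|:\ x,x'\in U,\ |x-x'|\le2\delta_0\varepsilon^i\}.$$

Then $\omega_0\ge r_0$, whereas $\omega_I\ll\delta_0$ by Lemma 3. So there is a first $i<I$ with $\omega_{i+1}\le\omega_i/100$, and for this index $\omega_i\ge100^{-I}r_0$.

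Keeping a fixed fraction of the cells, we may assume that:

- the index $i$ is the same for all cells;
- $\omega_i\in[2r,4r)$ for a common $r$, with $r\le r_0\le Cr$;
- the same component of $\Phi$ changes by at least $r$ between two points attaining $\omega_i$.

We call this component $\Phi_2$, exchanging the roles of $G_1$ and $G_2$ if necessary. Denote the remaining cells by $U_1,\dots,U_P$, where $P\gtrsim r^{-2}$, and put

$$\delta=2\delta_0\varepsilon^i,\qquad\delta'=\varepsilon\delta/4,\qquad\eta=\varepsilon r.$$

Our choice of $b$ ensures that $\rho^\beta\ll\eta$ and $\delta'\ge n^{-1/(4\beta+4)}\ge\rho$. By Lemma 3, $r\lesssim\delta^\beta$.

Each $U_j$ contains a segment $L_j$ of length at most $\delta$ along which $\Phi_2$ rises by at least $r$. Let $p_j=(p_{j1},p_{j2})$ be the image of its initial point. The points $p_j$ are $r$-separated.

Some point of $U_j$ is at distance at least $\delta_0/2$ from the line through $L_j$. Contract $L_j$ towards that point with ratio $1-\varepsilon^{i+1}$. This gives a parallel segment $L_j'\subset U_j$ at distance at least $\delta'$ from $L_j$. Each endpoint moves by at most $\varepsilon\delta$, so its image moves by at most $\omega_{i+1}\le r/25$. Consequently $\Phi_2-p_{j2}$ takes all values of $[0,r]$ on $L_j$, and all values of $[r/3,2r/3]$ on $L_j'$.

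*Step 3: a random line.* For each integer $l$ with $0\le l\eta\le r$, choose $x_{j,l}\in L_j$ with $\Phi_2(x_{j,l})-p_{j2}=l\eta$. Let $\mathcal J$ be the set of integers $l$ such that $[l\eta,(l+1)\eta)\subset[r/3,2r/3]$. Then $|\mathcal J|\ge1/(4\varepsilon)$. Define

$$D_{j,l}=e_{x_{j,l+2}}-e_{x_{j,l-1}},\qquad\bar D_j=\frac1{|\mathcal J|}\sum_{l\in\mathcal J}D_{j,l}.$$

The sum telescopes, so $|\bar D_j|_1\le24\varepsilon$.

Let $\xi_j(u)=D_{j,l}-\bar D_j$ if $u\in[l\eta,(l+1)\eta)$ with $l\in\mathcal J$, and $\xi_j(u)=0$ otherwise. Then $\int\xi_j(u)\,du=0$, and $\|\xi_j(u)\|_*\lesssim\delta^\beta$ by Lemma 2(b).

For a slope $s\in[-\varepsilon^2,\varepsilon^2]$ and an intercept $c$, put

$$u_j=c+sp_{j1}-p_{j2},\qquad F=\sum_j\xi_j(u_j).$$

Call $j$ *active* if $\lfloor u_j/\eta\rfloor\in\mathcal J$, and let $M$ be the number of active indices. For each $s$ we have $\int M\,dc\ge Pr/4$, and $M=0$ unless $|c|\le2$.

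Writing $\Delta=p_j-p_{j'}$,

$$\int\|F\|_*^2\,dc=\sum_{j,j'}\psi_{jj'}(s\Delta_1-\Delta_2),\qquad\psi_{jj'}(v)=\int\langle\xi_j(u+v),\xi_{j'}(u)\rangle_*\,du.$$

Each $\psi_{jj'}$ is supported in $[-r,r]$, has integral zero, and has modulus $\lesssim r\delta^{2\beta}$.

Average uniformly over $s$. The term $(j,j')$ becomes the mean of $\psi_{jj'}$ over the interval with endpoints $-\Delta_2\pm\varepsilon^2|\Delta_1|$. This mean vanishes unless an endpoint lies in $[-r,r]$. In that case its modulus is

$$\lesssim r\delta^{2\beta}\min\Big(1,\frac r{\varepsilon^2|\Delta_1|}\Big).$$

For fixed $j$, the contributing points $p_{j'}$ lie in two strips of vertical width $2r$. As they are $r$-separated, at most $C$ of them satisfy $|\Delta_1|\in[lr,(l+1)r)$, for each integer $0\le l\le2/r$. Summing over $l$ and $j$, the average of $\int\|F\|_*^2\,dc$ is $\lesssim Pr\,\delta^{2\beta}\varepsilon^{-2}$.

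It follows that, for some $B\lesssim\delta^{2\beta}\varepsilon^{-2}$, the quantity $M-Pr/64-\|F\|_*^2/B$ has a positive average over $|s|\le\varepsilon^2$, $|c|\le2$. Fix $(s,c)$ at which it is positive. Then

$$M\gtrsim1/r,\qquad\|F\|_*^2\lesssim M\delta^{2\beta}\varepsilon^{-2}.\tag{14}$$

*Step 4: the contradiction.* Let $G=G_2-sG_1-cG_0$. On $U_j$ we have $|s(\Phi_1-p_{j1})|\le C\varepsilon\eta$. By Lemma 3, therefore,

$$G=G_0\,(\Phi_2-p_{j2}-u_j)+o(\eta)\quad\text{on }U_j.\tag{15}$$

For an active $j$, let $l=\lfloor u_j/\eta\rfloor$, $x_j^+=x_{j,l+2}$ and $x_j^-=x_{j,l-1}$. Choose $z_j\in L_j'$ with $\Phi_2(z_j)-p_{j2}=u_j$. The functionals

$$\pi_j=\tfrac12\big(e_{x_j^+}+e_{x_j^-}\big)-e_{z_j}$$

satisfy $\|\pi_j\|_*\lesssim\delta^\beta$. Choose signs as in (11), and let $Z$ consist of the points $x_j^{\sigma_j}$ and $z_j$ for active $j$. This set is $\delta'$-separated. Summing over active indices, put

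$$\nu_1=\sum_j\sigma_j\big(e_{x_j^{\sigma_j}}-e_{z_j}\big),\qquad\nu_2=-\tfrac12\sum_j\bar D_j.$$

By (15), $|G|\le4\eta$ on $Z$ and $\nu_1(G)\ge M\eta/2$. The support of $\nu_2$ is within distance $\delta$ of $Z$, and

$$|\nu_1|_1=2M,\qquad|\nu_2|_1\le12M\varepsilon,\qquad\kappa\le4\varepsilon^{1-\beta}r\delta^{-\beta}\lesssim1.$$

Moreover, $\nu_1+\nu_2=\sum_j\sigma_j\pi_j+F/2$. By (11) and (14), $\|\nu_1+\nu_2\|_*^2\lesssim M\delta^{2\beta}\varepsilon^{-2}$.

Dividing (3) by $M\eta$ gives

$$1\lesssim\Big(\frac{\delta^{\beta}}{\varepsilon^{2+\beta}M\eta}\Big)^{1/2}+n^{-1/4}+\varepsilon^{1-\beta}.$$

By (14), $M\eta\gtrsim\varepsilon$. Also $\delta^\beta\le2\delta_0^\beta=2\varepsilon^5$. The first term is thus $\lesssim\varepsilon^{1/2}$, and the right-hand side is $\ll1$, a contradiction.

In both cases A1 fails, which yields (4). The last assertion of the theorem follows because $\sup_f\int\operatorname{mse}_\gamma\,dQ\le\int\sup_f\operatorname{mse}_\gamma\,dQ$. $\square$
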